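# The Single-Pass Threshold for Submodular Knapsack Instances with a Large Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-pass maximization of a monotone submodular function under a knapsack constraint of capacity $K$, when an optimal solution contains an item of size at least $\gamma K$. For every $\gamma\in[1/2,1)$, we show that the approximation threshold for algorithms with small space is exactly

$$\rho(\gamma)=\max_{t\in\mathbb N}\frac{t(t+3)}{2(t+1)(t+2-\gamma)},$$

provided that the oracle can evaluate infeasible sets. For fixed $\gamma$ and $\varepsilon$, the ratio $\rho(\gamma)-\varepsilon$ is attainable in space polynomial in $K$. The ratio $\rho(\gamma)+\varepsilon$ requires space linear in the number of items, for each large fixed $K$. The threshold grows from $35/68$ to $9/16$, so it is strictly above the threshold $1/2$ for general instances. For $\gamma<1/2$ the lower bound still holds, and we match it when the other optimal items are sufficiently small. We also show that the red-item selection theorem of Huang, Kakimura and Yoshida cannot be improved.

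## 1 Introduction

Let $f:2^E\to\mathbb R_+$ satisfy $f(\emptyset)=0$. It is *monotone submodular* if the gain $f(S\cup\{e\})-f(S)$ of each item $e$ is nonnegative and does not increase as $S$ grows. Given a capacity $K\in\mathbb N$ and sizes $c:E\to\{1,\dots,K\}$, we want to solve

$$\text{maximize } f(S)\quad\text{subject to}\quad c(S)\le K. \tag{1}$$

The items arrive once, in adversarial order. An oracle evaluates $f$ on sets of items that have arrived, whether or not these sets are feasible.

Huang, Kakimura and Yoshida [8] split this problem according to the largest item of an optimal solution OPT. When its size is at most $K/2$, they obtain the ratio $2/5-\varepsilon$ in one pass. Otherwise they obtain $4/11-\varepsilon$ in one pass and $2/5-\varepsilon$ in three, and they identify this case as their bottleneck.

For general instances, the single-pass threshold is now known to be $1/2$. The algorithm is due to Hajiaghayi, Mittal and Monemizadeh [4], and the lower bound to Feldman, Norouzi-Fard, Svensson and Zenklusen [3]. That lower bound uses only items of unit size, so it leaves open how far the bottleneck case can be improved.

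We answer this question exactly. Call an instance *$\gamma$-heavy* if some optimal solution contains an item $o^*$ with $c(o^*)\ge\gamma K$, and define

$$\rho(\gamma)=\max_{t\in\mathbb N}\rho_t(\gamma),\qquad \rho_t(\gamma)=\frac{t(t+3)}{2(t+1)(t+2-\gamma)}.$$

**Theorem 1.1.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$.*

1. *Let $K$ be sufficiently large, and let $n$ be sufficiently large in terms of $K$. A randomized single-pass algorithm with expected ratio $\rho(\gamma)+\varepsilon$ on $\gamma$-heavy instances over a universe of $n$ items needs $\Omega(\varepsilon n/K^3)$ bits. This holds even if $c(o^*)=\lfloor\gamma K\rfloor+1$ and all other optimal items have size $1$.*
2. *There is a deterministic single-pass algorithm storing $K^{O_{\gamma,\varepsilon}(1)}$ items and numbers that has ratio $\rho(\gamma)-\varepsilon$ on $\gamma$-heavy instances, provided that*
   - *(i) $\gamma\ge1/2$, or*
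   - *(ii) every item of $\mathrm{OPT}-o^*$ has size at most $\zeta\,(K-c(o^*))$, for a constant $\zeta=\zeta(\gamma,\varepsilon)>0$.*

Throughout, an algorithm must output a feasible set of arrived items on every input, heavy or not.

Cross-multiplying shows that $\rho_{t+1}(\gamma)\ge\rho_t(\gamma)$ if and only if $\gamma\le4(t+2)/(t^2+3t+4)$. On $[1/2,1)$ the threshold therefore has five pieces.

| $\gamma$ | $[\frac12,\frac{16}{29}]$ | $[\frac{16}{29},\frac7{11}]$ | $[\frac7{11},\frac34]$ | $[\frac34,\frac{10}{11}]$ | $[\frac{10}{11},1)$ |
|---|---|---|---|---|---|
| best $t$ | 7 | 6 | 5 | 4 | 3 |
| $\rho(\gamma)$ | $\frac{35}{8(9-\gamma)}$ | $\frac{27}{7(8-\gamma)}$ | $\frac{10}{3(7-\gamma)}$ | $\frac{14}{5(6-\gamma)}$ | $\frac{9}{4(5-\gamma)}$ |

In particular, the bottleneck case of [8] has threshold $\rho(1/2)=35/68\approx0.5147$. It admits a strictly better ratio than a cardinality constraint does.

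Two limitations remain. The degree of our polynomial space bound is very large. Also, for $\gamma<1/2$ without assumption (ii), we only know that the threshold lies between $1/2$ and $\rho(\gamma)$.

The curve comes from a subroutine of [8]. Suppose that $f(\mathrm{OPT})=1$ and that OPT has exactly one *red* item $o_{\rm r}$, of value about $\theta$. Theorem 5.1 of [8] selects a constant number of red items, one of which satisfies $f(\mathrm{OPT}-o_{\rm r}+e)\ge\Gamma(\theta)-O(\varepsilon)$. Here $\Gamma$ is the piecewise linear function recalled in (2) below. We show that all of its infinitely many pieces are optimal.

**Theorem 1.2.** *For every $\theta\in(0,1)$ and $N\ge2$, there is a random instance with $N$ red items, $f(\mathrm{OPT})=1$ and $f(o_{\rm r})=\theta$, with the following property. A single-pass algorithm that holds at most $m$ red items at a time, and cannot recover discarded ones, retains a red item $e$ with $f(\mathrm{OPT}-o_{\rm r}+e)>\Gamma(\theta)$ with probability at most $m/N$.*

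**Our Technique** An algorithm can treat a large item of value $\theta$ in two ways. It can find a substitute and then collect half of the remaining value, which gives $(\theta+\Gamma(\theta))/2$. Or it can spend the whole capacity on the other items, which gives $(1-\theta)/(2-\gamma)$. The threshold $\rho(\gamma)$ is the value at which these two quantities meet.

For the lower bound, we hide the large item among decoys whose marginal returns fall in arithmetic progression (Section 2). We combine this with an instance on small items that is hard for all budgets at once, since the remaining budget depends on the number of decoys taken (Section 3).

For the algorithm (Section 4), the main difficulty is that the large item may arrive in the middle of the stream. The two strategies have then collected different sets, and the item could be worthless to the first and indispensable to the second. We prevent this by keeping the two solutions nested until that point. We then bound a weighted sum of their values in which the marginal return of the large item cancels.

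**Related Work** Both strategies above appear in [8] with weaker guarantees, and our Lemma 4.2 is a variant of the selection theorem there. Huang and Kakimura improved the single-pass ratio to $2/5-\varepsilon$ [5] and used substitutes for large items in multi-pass algorithms [6]. Thresholding with dynamic guesses of the optimum is due to Badanidiyuru *et al.* [1].

From Huang, Kakimura, Mauras and Yoshida [7] we take the idea of accepting the first item that resembles the next optimal item. For unit sizes and in exponential space, they obtain nearly $s/(k+s-1)$ of the best $k$-set using $s$ items, which is a precursor of Lemma 4.4.

Hiding one optimal item in each of several levels follows [3, 7], and our reduction from communication complexity follows [3]. Norouzi-Fard *et al.* [9] proved hardness $1/2$ under a cardinality constraint when only feasible sets can be queried. Remark 3.5 adapts their idea to heavy instances.

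**Notation** We write $S+e$ and $S-e$ for insertion and deletion, and $f(X\mid S)=f(S\cup X)-f(S)$. The indicator of a statement $P$ is $[P]$, and $a_+=\max\{a,0\}$. The set $\mathbb N$ consists of the positive integers.

## 2 Lower Bound for Selecting Red Items

For $\theta\in(0,1)$, put

$$x(\theta)=\max_{t\in\mathbb N}\frac2t\Big(\theta-\frac1{t+1}\Big)>0,\qquad \Gamma(\theta)=1-\theta+x(\theta). \tag{2}$$

This is the function $\Gamma$ of [8]. For $\theta<1/2$, our index $t$ is their $t+1$. On $[1/2,2/3]$ and $[2/3,1)$, the maximizers $t=2$ and $t=1$ give their values $2/3$ and $\theta$.

Write $x=x(\theta)$, and for integers $j\ge0$ define

$$\psi(j)=(\theta-jx)_+,\qquad Y(j)=\sum_{i\ge j}\psi(i).$$

By (2),

$$Y(0)=\max_{t\ge0}\Big((t+1)\theta-\frac{t(t+1)}2x\Big)=1. \tag{3}$$

Call a set function a *deficit* if it is nonnegative, nonincreasing and supermodular. Examples are $[o\notin S]$ and any nonnegative, nonincreasing, convex function of a nonnegative additive function. Sums of deficits are deficits. So are products, because

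$$g(S)h(S)-g(S+e)h(S+e)=\big(g(S)-g(S+e)\big)h(S)+g(S+e)\big(h(S)-h(S+e)\big),$$

and each factor on the right is nonnegative and nonincreasing in $S$.

Let $W_0$ be a set of $N$ red items with a hidden item $o_0$. Let $d$ be a deficit on a disjoint set $W'$, with $d(\emptyset)=1$. Define

$$f(S)=1-[o_0\notin S]\,\psi(j)-Y(j+1)\,d(S\cap W'),\qquad j=|S\cap(W_0-o_0)|. \tag{4}$$

**Lemma 2.1.** *The function $f$ is monotone submodular, with $f(\emptyset)=0$ and $f\le1$. For $S\subseteq W_0$ we have $f(S)=1-Y(|S|)$, whichever item is hidden.*

*Proof.* Both $\psi$ and $Y$ are nonnegative, nonincreasing and convex, so $1-f$ is a deficit. The formula for $S\subseteq W_0$ is immediate if $o_0\in S$. Otherwise it follows from $\psi(j)+Y(j+1)=Y(j)$. Together with (3), it gives $f(\emptyset)=0$. □

*Proof of Theorem 1.2.* Take $W'=\{z\}$, $d(D)=[z\notin D]$, unit sizes and $K=2$. Choose $o_{\rm r}=o_0$ uniformly at random, and let $z$ arrive last. Then $f(o_0)=\theta$ and $f(\{o_0,z\})=1$. Every other red item $e$ has $f(\{e,z\})=1-\psi(1)\le\Gamma(\theta)$. By Lemma 2.1, the set held just before $z$ arrives is independent of $o_0$, so it contains $o_0$ with probability at most $m/N$. □

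## 3 Lower Bound for Instances with a Large Item

We prove the first part of Theorem 1.1 by choosing $\theta$ and $d$ in (4).

### 3.1 The Hard Function

**Lemma 3.1.** *Let $\rho=\rho(\gamma)$ and $\theta=1-(2-\gamma)\rho$. The maximum defining $\rho$ is attained at some $t\ge2$, and*

$$\rho>1/2,\qquad 0<\theta<\gamma/2,\qquad x(\theta)=2\rho-1\le\gamma\theta.$$

*Proof.* We have $\rho_t\to1/2$, and $\rho_t>1/2$ exactly when $\gamma(t+1)>2$. This gives the claim on $t$, as well as $\rho>1/2$ and hence $\theta<\gamma/2$.

The inequality $\rho\ge\rho_t$ rearranges to $2\rho-1\ge\frac2t(\theta-\frac1{t+1})$, with equality at a maximizer. Thus $\theta>0$ and $x(\theta)=2\rho-1$.

Finally, (3) gives $1\le\theta+\int_0^\infty(\theta-ux)_+\,du=\theta+\theta^2/(2x)$. Since $\theta<1/2$, we get $x\le\theta^2\le\gamma\theta$. □

The small items form levels $W_1,\dots,W_k$, each with $N$ items and a hidden item $o_i$, followed by $W_{k+1}=\{o_{k+1}\}$. The next lemma is proved in Appendix A.

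**Lemma 3.2.** *For $k\ge4$ and each choice of hidden items, there is a deficit $d$ on $W'=W_1\cup\dots\cup W_{k+1}$ such that:*

1. *$d(\emptyset)=1$ and $d(\{o_1,\dots,o_{k+1}\})=0$.*
2. *For $i\le k$, the restriction of $d$ to $W_1\cup\dots\cup W_i$ depends only on $o_1,\dots,o_{i-1}$.*
3. *If $D$ contains none of $o_1,\dots,o_k$, then $d(D)\ge\frac{k}{k+|D|}-\frac4{\sqrt k}$.*

Give the red items size $C=\lfloor\gamma K\rfloor+1$ and the small items size $1$, and let $k=K-C-1$. Define $f$ by (4), with $\theta$ and $d$ from these two lemmas. The set $\{o_0,\dots,o_{k+1}\}$ has size $K$ and value $1$.

**Lemma 3.3.** *Every feasible set $S$ containing none of $o_0,\dots,o_k$ has $f(S)\le\rho+O_\gamma(K^{-1/2})$.*

*Proof.* Suppose that $S$ has $j$ red items. Then $j\le1/\gamma$, and $S$ has at most $(1-j\gamma)K$ small items. As $k\ge(1-\gamma)K-2$, Lemma 3.2 gives

$$1-f(S)\ge\psi(j)+Y(j+1)\frac{1-\gamma}{2-\gamma-j\gamma}-O_\gamma(K^{-1/2}).$$

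Since $jx\le\theta$ by Lemma 3.1, we have $\psi(j)=\theta-jx$ and $Y(j+1)=1-(j+1)\theta+xj(j+1)/2$. It therefore suffices to show that

$$Q(j)=(1-\gamma)\Big(1-(j+1)\theta+\frac{j(j+1)}2x\Big)+(\theta-jx-1+\rho)(2-\gamma-j\gamma)$$

is nonnegative. This is a quadratic in $j$ with leading coefficient $x(1+\gamma)/2>0$. Moreover,

$$Q(0)=(2-\gamma)\rho-(1-\theta)=0,\qquad Q(1)=(1-\gamma)(2\rho-1-x)=0.$$

Hence $Q(j)\ge0$ at every integer $j$. □

### 3.2 The Space Bound

We use the CHAIN problem of [2]. There are $h$ players, numbered $0,\dots,h-1$. For each $i\le h-2$, player $i$ has a string $z^i\in\{0,1\}^N$, and player $i+1$ has an index into that string. All the indexed bits are promised to be equal. Each player in turn sends one message to the next, and the last player must report the common bit.

**Theorem 3.4** ([3, Theorem 3.3 in the arXiv version]). *Every randomized protocol for this problem with success probability at least $2/3$ has maximum message length at least $N/(36h^2)$ bits.*

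*Proof of Theorem 1.1 (1).* Take $K$ large enough that the error in Lemma 3.3 is at most $\varepsilon/2$, and let $h=k+2\le K$. Identify the positions of $z^i$ with $W_i$, and let the index into $z^i$ specify $o_i$.

The players simulate $\lceil4/\varepsilon\rceil$ independent copies of an algorithm that uses $M$ bits. Player $i\le k$ feeds them the items of $W_i$ whose bit is $1$. She then forwards their memory states and all indices she knows. She knows $o_0,\dots,o_{i-1}$, so by Lemmas 2.1 and 3.2 she can answer every query within $W_0\cup\dots\cup W_i$. The last player knows $f$. She feeds in $o_{k+1}$ and reports $1$ if some output has value above $\rho+\varepsilon/2$.

If the common bit is $0$, none of $o_0,\dots,o_k$ arrives, and Lemma 3.3 shows that the answer is correct.

If the common bit is $1$, the instance is $\gamma$-heavy with optimum $1$. Each output then has expected value at least $\rho+\varepsilon$, so it exceeds $\rho+\varepsilon/2$ with probability at least $\varepsilon/2$. The answer is correct with probability at least $1-e^{-2}>2/3$.

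Theorem 3.4 now gives $\lceil4/\varepsilon\rceil M+K\lceil\log_2N\rceil\ge N/(36K^2)$. Taking $N=\lfloor(n-1)/(k+1)\rfloor$ yields $M=\Omega(\varepsilon n/K^3)$. □

**Remark 3.5.** Infeasible queries are necessary to beat $1/2$ on heavy instances in small space. Give the red items size $K-1$, where $K\ge\max\{3,1/(1-\gamma)\}$, and let one item of size $1$ arrive last. Put $f(S)=\frac12[o_0\in S]+\frac12[S-o_0\ne\emptyset]$. Feasible queries on red items reveal nothing about $o_0$, and sets avoiding $o_0$ have value at most $1/2$. The same reduction with two players shows that ratio $1/2+\varepsilon$ needs $\Omega(\varepsilon n)$ bits if only feasible sets are queried.

## 4 Single-Pass $(\rho(\gamma)-\varepsilon)$-Approximation Algorithm

Fix $\delta\le\min\{1-\gamma,1/4\}$, sufficiently small compared with $\varepsilon$, such that $1/\delta$ is an integer. We first assume that a value $v$ with $f(\mathrm{OPT})\le v\le2f(\mathrm{OPT})$ is given. Section 4.3 removes this assumption. All constants hidden in error terms are absolute.

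### 4.1 Branching Framework with Approximate Optimal Value

We first reduce the optimum to boundedly many parts. For a parameter $\eta$, a *piece* is a nonempty set $X$ with an *allowance* $w\ge c(X)$, of one of two types:

- a *single* piece has one item, and $w=c(X)$;
- a *fine* piece has only items of size at most $\eta^5w$.

Pieces are *consecutive* if all items of each piece arrive before all items of the next.

**Lemma 4.1.** *Let $o^*\in O\subseteq\mathrm{OPT}$. There are an integer $m=O_\delta(1)$ and a set $O'\subseteq O$ with $f(O')\ge(1-2\delta)f(O)$ such that, for $\eta=\delta/m$, the set $O'$ splits into at most $m$ consecutive pieces. One of them is the single piece $\{o^*\}$. The allowances are multiples of $\delta/4$ and sum to at most $K$. Under assumption (ii), all other pieces can be taken to be fine.*

See Appendix B.1 for the proof.

A branch of our algorithm executes a *script*, which is a list of instructions carried out in order during the pass. A script keeps at most two solution sets and remembers the items found by its searches. Each instruction starts by re-examining the item at which the previous one stopped. Apart from updates to the stored sets and counters, there are two kinds of instruction.

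- A *search* waits for the first item of a given size whose marginal returns, with respect to one or two stored sets, reach given thresholds. The thresholds are multiples of $\eta^2v$ in $[0,v]$.
- A *phase* applies the thresholding rule of Appendix B.2 until it has made a given number of insertions.

A search *imitates* an item $o$ if its size is $c(o)$ and its thresholds are the marginal returns of $o$, rounded down. If the script has not passed $o$, such a search stops at $o$ or earlier. With respect to the specified sets, the item found has marginal returns at least those of $o$ minus $\eta^2v$.

The scripts constructed below have $O_{\gamma,\delta}(1)$ instructions. Each script is determined by $v$, $\gamma$, $\delta$ and $O_{\gamma,\delta}(1)$ integers of magnitude $O_{\gamma,\delta}(K)$, which encode $m$, sizes, allowances, thresholds and counts. The algorithm tries all choices of these integers, so the analysis may use OPT to choose a script.

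**Algorithm 1** AllScripts$(v)$

1. Run all $K^{O_{\gamma,\delta}(1)}$ scripts in parallel.
2. Abandon a script if one of its solution sets becomes infeasible.
3. Return the solution set of largest value.

We need three ways to extend a script. The first replaces one optimal item.

**Lemma 4.2.** *Suppose that a script holds $S$ and has not passed $o$. Let $X$ be any set, let $t\ge2$ be an integer, and put $\theta=f(o\mid S)$ and $V=f(X+o\mid S)$. With $t$ searches, and without passing $o$, the script can find an item $e$ of size $c(o)$ such that $f(e\mid S)\ge\theta-\eta^2v$ and*

$$f(X+e\mid S)\ge V-\theta+\frac2t\Big(\theta-\frac V{t+1}\Big)-\eta^2v.$$

*Proof.* Write $g=f(\cdot\mid S)$ and $P_j=\{e_1,\dots,e_j\}$, where $e_j$ is found by imitating $o$ with respect to both $S$ and $S\cup P_{j-1}$. Put $h=g(X)$ and $\xi=\max_{j\le t}g(e_j\mid X)$. Submodularity gives

$$g(o\mid P_j)\ge g(o\mid X\cup P_j)\ge V-h-j\xi.$$

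Summing over $j=0,\dots,t-1$, we obtain

$$t(V-h)-\frac{t(t-1)}2\xi-t\eta^2v\le g(P_t)\le h+t\xi.$$

It follows that

$$h+\xi\ge V-\Big(1-\frac2t\Big)(V-h)-\frac{2V}{t(t+1)}-\eta^2v.$$

Since $V-h\le\theta$ and $t\ge2$, the item attaining $\xi$ is as required. □

The second extension lets two nested solutions compensate for the same piece at different rates. Its proof is in Appendix B.2.

**Lemma 4.3.** *Let $(X,w)$ be a piece, let $\alpha,\beta\in[0,2]$, and let $q\in[1,1/\eta]$, with $q$ an integer if the piece is single. Suppose that a script has not passed the first item of $X$ and holds $S_1\subseteq S_0$ with $c(S_0)+qw\le K$.*

*With $O_\eta(1)$ instructions, and without passing the last item of $X$, it can enlarge these sets to $T_1\subseteq T_0$ such that $c(T_1)\le c(S_1)+w$, $c(T_0)\le c(S_0)+qw$, and*

$$\alpha f(T_1\mid S_1)+\beta f(T_0\mid S_0)\ge\alpha f(X\mid T_1)+\beta qf(X\mid T_0)-O(\eta)v.$$

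The third extension completes one solution. Its proof is in Appendix B.3.

**Lemma 4.4.** *Let $X$ be a union of at most $m$ consecutive pieces with total allowance $b$. Assume that $p=1$, or that $p\ge2$, or that $p\ge1$ and all the pieces are fine. Suppose that a script has passed no item of $X$ and holds $S$ with $c(S)+pb\le K$. With $O_\eta(m)$ instructions, it can reach a feasible set $Z$ with*

$$f(Z)\ge\frac{f(S)+pf(S\cup X)}{p+1}-O(\delta)v.$$

### 4.2 Solutions with and without the Large Item

**Theorem 4.5.** *Assume (i) or (ii). If $o^*\in O\subseteq\mathrm{OPT}$ and AllScripts$(v)$ sees every item of $O$, then its output has value at least $\rho(\gamma)f(O)-O(\delta)v$.*

*Proof.* Apply Lemma 4.1 and put $F=f(O')$. Let $X^-$ and $X^+$ be the parts of $O'$ before and after $o^*$, with total allowances $b^-$ and $b^+$. For $p=1/(1-\gamma)$ we have

$$b^-+b^+\le K-c(o^*)\le K/p. \tag{5}$$

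Let $t\ge2$ attain $\rho(\gamma)$, and put $A=2/t$ and $B=2/(t(t+1))$. Let $q=\lfloor p\rfloor$ in case (i) and $q=p$ in case (ii). We claim that

$$1-q/p\le2/(t+1). \tag{6}$$

This is trivial in case (ii). In case (i), use the table in Section 1. If $\gamma\ge2/3$, the left side is below $1/4$ and $t\le5$. Otherwise the left side is $2\gamma-1$, which is at most $3/29$, $3/11$ and $1/3$ for $t=7$, $6$ and $5$, respectively. This proves (6).

*Before the large item.* Starting from two empty sets, apply Lemma 4.3 to each piece of $X^-$, with $\alpha=1+B$ and $\beta=A/p$. We obtain $T_1\subseteq T_0$ with $c(T_1)\le b^-$ and $c(T_0)\le qb^-$. Put $L_i=f(X^-\mid T_i)$. Summing the guarantees and using submodularity gives

$$(1+B)f(T_1)+\frac Apf(T_0)\ge(1+B)L_1+\frac{Aq}pL_0-O(\delta)v.$$

Since the sets are nested, $L_1\ge L_0$. Also, (6) says that $2B\ge A(1-q/p)$. Hence

$$(1+B)f(T_1)+\frac Apf(T_0)\ge(1-B)L_1+AL_0-O(\delta)v. \tag{7}$$

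Let $\theta=f(o^*\mid T_1)$. We continue the script in two ways.

*With a substitute.* Apply Lemma 4.2 to $T_1$, $o^*$ and $X^+$, and add the resulting item $e$ to $T_1$. Here

$$V=f(X^++o^*\mid T_1)\ge F-L_1-f(T_1).$$

By (5), we can then apply Lemma 4.4 to $X^+$ with parameter $1$. It yields a feasible set $Z_1$ with

$$\begin{aligned}
2f(Z_1)&\ge f(T_1+e)+f(T_1\cup X^++e)-O(\delta)v\\
&\ge2f(T_1)+(1-B)V+A\theta-O(\delta)v\\
&\ge(1-B)(F-L_1)+(1+B)f(T_1)+A\theta-O(\delta)v.
\end{aligned} \tag{8}$$

*Without a substitute.* Apply Lemma 4.4 to $T_0$ and $X^+$ with parameter $p$. The capacity suffices by (5), and either $p\ge2$ or all these pieces are fine. We have $(p+1)/p=2-\gamma$, and $f(o^*\mid T_0)\le\theta$ because $T_1\subseteq T_0$. The resulting feasible set $Z_0$ therefore satisfies

$$(2-\gamma)f(Z_0)\ge\frac{f(T_0)}p+F-L_0-\theta-O(\delta)v. \tag{9}$$

Add $A$ times (9) to (8). The terms in $\theta$ cancel, and (7) gives

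$$2f(Z_1)+A(2-\gamma)f(Z_0)\ge(1-B+A)F-O(\delta)v.$$

The theorem follows, since

$$\frac{1-B+A}{2+A(2-\gamma)}=\frac{t(t+3)}{2(t+1)(t+2-\gamma)}=\rho(\gamma).\qquad\square$$

### 4.3 Dynamic Updates

*Proof of Theorem 1.1 (2).* We may assume that $f(\mathrm{OPT})>0$. We guess $v$ as in [1, 8]. Let $M$ be the largest singleton value seen so far, including the current item. Maintain AllScripts$(v)$ for each integer power $v$ of two in $[M,KM/\delta]$, starting a copy when its value enters this interval. Return the best output. There are $O(\log(K/\delta))$ copies at any time, so the space is $K^{O_{\gamma,\varepsilon}(1)}$.

Consider the power of two with $f(\mathrm{OPT})\le v<2f(\mathrm{OPT})$. Its copy is eventually started and is never discarded. Each item it misses has value below $\delta v/K$. Let $O$ consist of $o^*$ and the optimal items that this copy sees. Then $f(O)\ge f(\mathrm{OPT})-\delta v$.

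If the copy sees $o^*$, apply Theorem 4.5. Otherwise, $f(o^*)\le\delta v$ and $\{o^*\}$ is the first piece given by Lemma 4.1. Apply Lemma 4.4 to the remaining pieces, with $S=\emptyset$ and $p=1/(1-\gamma)$. This gives value at least $f(O)/(2-\gamma)-O(\delta)v$, and $1/(2-\gamma)>\rho(\gamma)$ by Lemma 3.1. In both cases the ratio is at least $\rho(\gamma)-O(\delta)$. □

## A Proof of Lemma 3.2

Put

$$\tau=1/\sqrt k,\qquad P_i=(1-\tau)^{-i},\qquad a_i=P_i-P_{i-1}=\tau P_i,\qquad H(u)=\ln(1+P_k/u).$$

For $D\subseteq W'$, let $\sigma_i=\sum_{l\le i}a_l\,|D\cap(W_l-o_l)|$. Define $d$ by

$$H(1)\,d(D)=\sum_{i=1}^k[o_i\notin D]\big(H(P_{i-1}+\sigma_i)-H(P_i+\sigma_i)\big)+[o_{k+1}\notin D]\,H(P_k+\sigma_k).$$

Both $H$ and $-H'(u)=\frac1u-\frac1{u+P_k}$ are positive, decreasing and convex for $u>0$. The $i$th difference equals $\int_{P_{i-1}}^{P_i}-H'(u+\sigma_i)\,du$, so it has the same three properties as a function of $\sigma_i$. Thus $d$ is a deficit.

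*Property 1.* For $D=\emptyset$, the right side telescopes to $H(1)$. For $D=\{o_1,\dots,o_{k+1}\}$, every term vanishes.

*Property 2.* Let $D\subseteq W_1\cup\dots\cup W_i$. The terms before the $i$th involve only $o_1,\dots,o_{i-1}$. The other terms telescope to $H(P_i+\sigma_i)$ if $o_i\in D$, and to $H(P_{i-1}+\sigma_i)$ otherwise. In both cases their sum is

$$H\big(P_{i-1}+\sigma_{i-1}+a_i|D\cap W_i|\big),$$

which again involves only $o_1,\dots,o_{i-1}$.

*Property 3.* The integral shows that the $i$th term is at least

$$\frac{a_i}{P_i+\sigma_i}-\frac{a_i}{P_k}=\frac\tau{1+\sigma_i/P_i}-\frac{a_i}{P_k}.$$

An item of level $l$ contributes at most $\sum_{i\ge l}\tau(1-\tau)^{i-l}=1$ to $\sum_i\sigma_i/P_i$. That sum is therefore at most $|D|$. Also, $\sum_ia_i\le P_k$. With $y=k/(k+|D|)$, Jensen's inequality gives $H(1)\,d(D)\ge\sqrt k\,y-1$.

Since $\tau\le1/2$, we have $H(1)\le1+k\tau/(1-\tau)\le\sqrt k+3$. As $d(D)\ge0$, we conclude that

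$$d(D)\ge\frac{\sqrt k\,y-1}{\sqrt k+3}\ge y-\frac4{\sqrt k}.\qquad\square$$

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.1

We use a standard averaging argument. Disjoint subsets $G_i$ of $O$ satisfy $\sum_if(G_i\mid O\setminus G_i)\le f(O)$. So, among $h$ such subsets, one can be deleted at a loss of at most $f(O)/h$.

Sort $O-o^*$ by nonincreasing size. Define

$$n_0=0,\qquad m_i=2n_i+3,\qquad n_{i+1}=n_i+m_i(m_i/\delta)^5.$$

For $0\le i<1/\delta$, let $G_i$ consist of the items whose ranks lie in $(n_i,n_{i+1}]$. Some of these groups may be short or empty. Delete a group $G_i$ at a loss of at most $\delta f(O)$, and set $m=m_i$.

Make $o^*$ and the items of rank at most $n_i$ single pieces. If other items remain, then $G_i$ was full, and their sizes are at most the least size $\mu$ in $G_i$. In stream order, the single pieces separate them into at most $n_i+2$ blocks. Give each block $X$ the allowance $c(X)+\mu/\eta^5$, which makes it fine. The added allowances total at most $m\mu/\eta^5\le c(G_i)$, and there are at most $m$ pieces.

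Under assumption (ii), take instead $m=3$, $\zeta=\delta\eta^5/4$ and $b=K-c(o^*)$. If $c(O-o^*)>(1-\delta/2)b$, greedily form at least $1/(2\delta)$ disjoint groups in $O-o^*$, each of size in $[\delta b/2,\delta b]$. Delete one at a loss of at most $2\delta f(O)$. In either case, the remaining items other than $o^*$ have total size at most $(1-\delta/2)b$. They form at most two blocks, one before and one after $o^*$. Give each block $X$ the allowance $c(X)+\delta b/4$. □

### B.2 Proof of Lemma 4.3

Start with $T_i=S_i$.

If $X=\{o\}$ is single, imitate $o$ with respect to both sets and add the item found to both. Then, $q-1$ times, imitate $o$ with respect to the current $T_0$ and add the item found to $T_0$. Every addition to a set gains at least the final marginal return of $o$ for that set, minus $\eta^2v$. The claim follows because $q\le1/\eta$.

Now let $X$ be fine. Put

$$u=\eta^5w,\qquad\kappa=\frac{32v}{(\eta w)^2},\qquad r_1=1-2\eta,\qquad r_2=(1-2\eta)(q-1).$$

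Split $X$ in stream order into at most $\eta^{-5}+1$ chunks, each of size at most $2u$. An insertion of type 1 adds an item to both sets, and an insertion of type 2 adds it to $T_0$ only. They increase $G=\alpha f(T_1\mid S_1)+\beta f(T_0\mid S_0)$ by, respectively,

$$R_1(e)=\alpha f(e\mid T_1)+\beta f(e\mid T_0),\qquad R_2(e)=\beta f(e\mid T_0).$$

We keep two counters $y_1,y_2$, initially zero, and run one phase for each chunk $C$.

**Algorithm 2** Phase

1. For each item $e$ with $c(e)\le u$, and for $i=1,2$ in turn: if $R_i(e)\ge\kappa\,c(e)(y_i+u)$, make an insertion of type $i$ and increase $y_i$ by $c(e)$.
2. Stop as soon as the prescribed number of insertions has been made.
3. Replace each $y_i$ by $(y_i-r_ic(C))_+$.

We prescribe the number of insertions that Line 1 would make if it ran through the last item of $C$. If this number is zero, the phase stops at once. The phase thus stops no later than that item, with the same sets and counters as if it had read all of $C$. The script needs only this number and $c(C)$.

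*Sizes.* The total size of the insertions of type $i$ is always at most $y_i+r_iw$. So, while both counters are at most $\eta w$, the size bounds of the lemma hold. Both sets are then feasible, and $G\le4v$.

Let $\Psi=\kappa(y_1^2+y_2^2)/2$. Each insertion increases $G$ at least as much as it increases $\Psi$. Hence $G$ is at least $\Psi$ plus the sum of all decreases of $\Psi$ in Line 3. In particular, $G\le4v$ forces $y_i\le\eta w/2$. An insertion raises a counter by at most $u\le\eta w/2$, so by induction these bounds hold throughout.

*Values.* Consider a chunk $C$ and a type $i$. Let $y$ be the counter just before Line 3, and let $a=r_ic(C)\le2u/\eta$. Each $o\in C$ either failed the test of type $i$ or was inserted, making $R_i(o)$ zero. Since $R_i$ never increases, its final values satisfy

$$r_i\sum_{o\in C}R_i(o)\le\kappa a(y+u).$$

Updating this counter decreases $\Psi$ by $\kappa\int_{y-a}^yz_+\,dz\ge\kappa a(y-a)$. The displayed bound exceeds this decrease by at most $\kappa a(a+u)\le3\kappa au/\eta$.

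Over all chunks and both types, the numbers $a$ sum to at most $qw\le w/\eta$. Therefore

$$(1-2\eta)\sum_{o\in X}\big(\alpha f(o\mid T_1)+\beta qf(o\mid T_0)\big)\le G+\frac{3\kappa uw}{\eta^2}=G+96\eta v.$$

Submodularity and $G\le4v$ complete the proof. □

### B.3 Proof of Lemma 4.4

Define

$$\Phi(S,X,p)=\frac{f(S)+pf(S\cup X)}{p+1}.$$

Let $(X_1,w)$ be the first piece, and let $X'=X\setminus X_1$. Without passing the last item of $X_1$, we find a set $S'$ and a parameter $p'$ that satisfy the hypotheses for $X'$ and

$$\Phi(S',X',p')\ge\Phi(S,X,p)-O(\eta)v. \tag{10}$$

This suffices, since $\Phi(S,\emptyset,p)=f(S)$ and $m\eta=\delta$. Write

$$G=f(S'\mid S),\qquad L=f(S\cup X)-f(S'\cup X').$$

By monotonicity and submodularity, $L\le f(X_1\mid S')$.

**Case 1: $p=1$ or $X_1$ is fine.** Keep $p'=p$. Apply Lemma 4.3 with $S_1=S_0=S$, $\alpha=0$, $\beta=1$ and $q=\min\{p,1/\eta\}$, and let $S'=T_0$. Then $G\ge qL-O(\eta)v$, and $\Phi$ changes by $(G-pL)/(p+1)$. If $q=p$, this gives (10). Otherwise $G\le v$ implies $L\le O(\eta)v$, which also gives (10).

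**Case 2: $p\ge2$ and $X_1=\{o\}$ is single.** If $X'=\emptyset$, one imitation of $o$ suffices. Otherwise, put

$$s=\frac{pb}w,\qquad r=\frac{b-w}w>0,\qquad J=\lfloor s-2r\rfloor\ge2,\qquad\lambda=\frac{f(X\mid S)}{s+r+1}.$$

We will add $j\le J$ items of size $w$ and set $p'=(s-j)/r\ge2$. This preserves the hypotheses. Since $\Phi(S,X,p)=f(S)+s\lambda$, direct substitution shows that $\Phi$ changes by

$$\frac{(G-j\lambda)+p'(\lambda-L)}{p'+1}. \tag{11}$$

Repeatedly imitate $o$ with respect to the current set and add the item found. Continue as long as the marginal return of $o$ exceeds $\lambda$ and fewer than $\min\{J-1,1/\eta\}$ additions have been made. Let $S''$ be the resulting set, $j_0$ the number of additions, and $\theta=f(o\mid S'')$. Then

$$f(S''\mid S)\ge j_0\max\{\lambda,\theta\}-\eta v. \tag{12}$$

If $j_0=1/\eta$, then (12) implies $\theta\le2\eta v$. In that event, or if $\theta\le\lambda$, take $S'=S''$. Then $L\le\theta\le\lambda+2\eta v$, and (11) gives (10).

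It remains to consider $j_0=J-1$ and $\theta=\lambda+y$ with $y>0$. We add one more item, of marginal return at least $\theta-\eta^2v$. With $j=J$, we then have

$$G-J\lambda\ge2y-O(\eta)v,\qquad p'<2+1/r. \tag{13}$$

If $r>1/\eta$, find this item by imitating $o$. As $L\le\lambda+y$, the quantity (11) is at least $-y/r-O(\eta)v=-O(\eta)v$.

If $r\le1/\eta$, apply Lemma 4.2 to $S''$, $o$ and $X'$, with a parameter $t$ chosen below. Its guarantee increases with $V$, so we may replace $V$ by its lower bound $f(S\cup X)-f(S'')$. By (12) and $s-J<2r+1$, this quantity is at most $(3r+3)\lambda-y+\eta v$. Consequently,

$$\lambda-L\ge x_t-y-O(\eta)v,\qquad x_t=\frac{2\big((t-2-3r)\lambda+(t+2)y\big)}{t(t+1)}.$$

If $x_t\ge y/(2r+1)$, then $p'(x_t-y)\ge-2y$ by (13), and (11) gives (10). A suitable $t=O(1/\eta)$ always exists:

- If $r\le1/6$, then $x_2\ge y$ when $y\ge3r\lambda$, and $x_3\ge y$ when $y\le(1-3r)\lambda$. At least one of these conditions holds.
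- If $1/6<r\le1/3$, then $x_3\ge5y/6\ge y/(2r+1)$.
- If $r>1/3$, take $t=\lceil3r\rceil+2\ge4$. Then $2r+1>(2t-3)/3$, and
$$(2r+1)x_t\ge\frac{2(t+2)(2t-3)}{3t(t+1)}\,y\ge y.$$
The last inequality is equivalent to $(t-4)(t+3)\ge0$.

This proves (10) in every case. □
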